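# Optimal Sampling with Shared Random Seeds for Monte Carlo Tree Search Problem

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study the Monte Carlo tree search problem when one random seed may drive a playout at every leaf, so that outcomes at different leaves are dependent. We ask how many seeds are needed to find an ε-optimal move with probability 1 − δ. For every game tree with L leaves and every pattern of disagreement among the leaves, the worst-case answer is

$$\Theta\left(\frac{w^2+D^2\ln(1/\delta)}{\varepsilon^2}+\frac{\ln(L/\delta)}{\varepsilon}\right),$$

where w and D are the Gaussian width and the diameter of the pattern. The bound is non-asymptotic and its constants are absolute, so the depth and the shape of the tree do not matter. A pruning algorithm attains it without knowing the pattern. The lower bound rests on a new inequality: in any game tree, the leaves reachable against some single strategy carry at least a quarter of the Gaussian width of all leaves.

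**key words:** *Monte Carlo tree search, common random numbers, Gaussian width, sample complexity*

## 1. Introduction

Programs for games such as Go often judge a position by playing it out at random many times. Teraoka, Hatano and Takimoto [1] isolated the statistical part of this method. Each leaf of a given min-max tree has an unknown winning probability, and the task is to find a nearly best move at the root from playouts. Their algorithm FindTopWinner works in rounds and prunes subtrees as the estimates improve.

FindTopWinner plays all surviving leaves equally often, and its analysis never uses independence between different leaves. So the i-th playouts of all leaves may be run from the same random seed, for example the same random ordering of the board points. Similar positions then tend to end alike, and much of the noise cancels in comparisons. The number of seeds is the parallel time of such a search with one processor per leaf. It is also the amount of data when the seeds are recorded scenarios. How many seeds does the problem need?

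A naive answer is $O(\ln(L/\delta)/\varepsilon^2)$, by the union bound. Chaining replaces $\ln L$ in the leading term by the squared Gaussian width of the set of leaves. This is the cost of estimating *all* differences between leaves, and one may hope to pay much less. A min-max score is certified by one strategy for each player, and in a uniform tree a strategy meets only about $\sqrt L$ leaves. Perhaps the tree and the dependence can fit together so that every strategy sees little noise. We show that this never happens.

### 1.1 Related Researches

For independent playouts, the bound of [1] was improved by Kaufmann and Koolen [2] and, with finer gaps, by Huang et al. [3]. Recent work treats fixed budgets [4] and thresholding [5]. None of these exploits dependence between leaves. Veness et al. [6] used common random numbers in tree search and evaluated them experimentally.

The closest theoretical work is that of Saad, Blanchard and Verzelen [7], who treat dependent arms, that is, trees of depth one. Their upper bound uses pairwise variances, all multiplied by the factor $\ln L$ of the union bound. Their lower bounds are sharp up to a logarithm for particular correlation structures, and they leave general structures open.

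In this paper, we determine the number of seeds up to an absolute constant for all trees and all disagreement patterns (Corollary 1). Our algorithm also has a gap-dependent bound on oracle calls (Theorem 1). That bound is never of larger order than those of [1], [2], and it replaces $\ln L$ by $w^2$ in the leading term. The main structural step is Theorem 2, the inequality stated in the summary.

We borrow several tools. The upper bound uses generic chaining [8] and empirical Gaussian complexities [9]. Information-theoretic descriptions of Gaussian width are due to Liu [10] and Zadik [11], with further comparisons in [12], [13]. We combine one of them with Kuhn's behavior strategies [14]. The result is a Gaussian analogue of the entropy splitting of Csiszár et al. [15]. Lemma 6 uses planting and a second moment computation, in the spirit of [16].

One difference from [1]–[3], [7] should be kept in mind. Those papers count oracle calls. We bound calls from above, but our optimality claim concerns seeds, in the worst case over couplings with a given disagreement pattern.

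### 1.2 Organization of the Paper

Section 2 sets up the model and lists the inequalities we use. Section 3 gives the algorithm and its analysis. Section 4 proves the width inequality and the lower bound. Section 5 closes with open questions.

## 2. Preliminaries

Throughout, $0<\varepsilon<1$ and $0<\delta\le 1/10$. All constants, including those hidden in $O$, $\Omega$ and $\Theta$, are absolute.

### 2.1 Min-Max Search

A game tree $\mathcal T$ is a finite rooted tree whose internal nodes are labeled max or min. The labels need not alternate. The root is a max node with at least two children. Let $\mathcal L$ be the set of leaves and $L=|\mathcal L|$.

Leaf scores $\mu_\ell$ extend to scores $\mu_u$ of all nodes by taking maxima and minima. A child $u$ of the root is *ε-optimal* if $\mu_u\ge\mu_{\rm root}-\varepsilon$. As in [1], a node is a *winner* if it has the score of its parent, and $\Delta_\ell$ is the largest value of $|\mu_u-\mu_{{\rm parent}(u)}|$ on the path from the root to $\ell$. Let $\Delta\ge0$ be the difference between the best and second best children of the root.

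Max and min are monotone and commute with adding a constant. This gives the following fact.

**Fact 1.** *Let estimates $\hat\mu_\ell$ be extended to all nodes by min-max. If an interval contains $\hat\mu_\ell-\mu_\ell$ for every leaf, it contains $\hat\mu_u-\mu_u$ for every node.*

### 2.2 Computation Model with Shared Seeds

**Definition 1** (Coupling). A *coupling* is a distribution $Q$ on $\{0,1\}^{\mathcal L}$. Let $X^1,X^2,\dots$ be independent draws from $Q$. The oracle $O_\ell$, called with seed $i$, returns $X^i_\ell$. The score of $\ell$ is $\mu_\ell=\mathbf E X_\ell$. An algorithm *uses at most $n$ seeds* if all its calls have $i\le n$.

The model of [1] is the case of a product distribution.

For vectors $v_\ell\in\mathbb R^d$ and a set $S$ of leaves, the *Gaussian width* is

$$W(S)=\mathbf E\max_{\ell\in S}\langle v_\ell,g\rangle,\qquad g\sim N(0,I_d).$$

It depends only on the distances between the vectors.

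**Definition 2** (Disagreement pattern). Let $\rho_Q(\ell,k)=Q[X_\ell\ne X_k]$. Regard each $X_\ell$ as a vector in $L^2(Q)$, so that the squared distances are $\rho_Q(\ell,k)$. We write $w_Q(S)$ and $D_Q(S)$ for the Gaussian width and the diameter of $S$, and omit $S$ when $S=\mathcal L$.

We fix a large absolute constant $\kappa$, chosen in Sect. 4.3.

**Definition 3** (Seed complexity). For a coupling $P$, let $\mathcal C(P,\varepsilon)$ be the set of couplings $Q$ with

$$\rho_Q(\ell,k)\le\max\{\rho_P(\ell,k),\kappa\varepsilon\}\quad\text{for all }\ell,k.$$

Let $n^*(\mathcal T,P,\varepsilon,\delta)$ be the least $n$ for which some algorithm does the following: under each $Q\in\mathcal C(P,\varepsilon)$, with probability at least $1-\delta$, it uses at most $n$ seeds and returns an ε-optimal child.

When $\kappa\varepsilon\le\min_{\ell\ne k}\rho_P(\ell,k)$, the class consists of the couplings that are at least as tight as $P$. In general, the floor $\kappa\varepsilon$ lets the scores of distinct leaves differ on the scale ε. Some floor is needed for a formula that ignores the tree. Without one, two identical and perfectly coupled subtrees below the root would need no seeds, whatever their width.

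### 2.3 Some Inequalities

Propositions 1–3 can be found in [17]. A *sign vector* is a uniform element of $\{-1,1\}^d$.

**Proposition 1** (Bernstein, Hoeffding). *Let $Z_1,\dots,Z_n\in[-1,1]$ be i.i.d. with $\mathbf EZ_1^2\le\sigma^2$. With probability at least $1-2e^{-u}$, their average is within $\sigma\sqrt{2u/n}+2u/n$ of its mean. For a sign vector $s$, $\mathbf P[\langle v,s\rangle>\|v\|\sqrt{2u}]\le e^{-u}$.*

**Proposition 2** (Sudakov–Fernique). *If $\|v_\ell-v_k\|^2\le a\|v'_\ell-v'_k\|^2+\eta$ for all $\ell,k\in S$, the corresponding widths satisfy $W(S)\le\sqrt a\,W'(S)+\sqrt{\eta\ln L}$.*

This form follows from the usual one by adding independent $N(0,\eta/2)$ variables to the dominating process. In particular, $w_Q^2\le\ln L$ for every $Q$.

**Proposition 3** (Efron–Stein and Chebyshev). *Let $Z$ have independent coordinates in $[-1,1]$, and let $\|v_\ell\|\le R$ for all $\ell\in S$. Then $\max_{\ell\in S}\langle v_\ell,Z\rangle$ has variance at most $4R^2$. It is within $20R$ of its mean with probability at least $0.99$.*

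**Proposition 4** (Majorizing measure theorem [8]). *There is a constant $K_1$ such that every $S$ has nested partitions $\mathcal A_0=\{S\},\mathcal A_1,\dots$, ending in singletons, with $|\mathcal A_k|\le2^{2^k}$ and*

$$\sum_k2^{k/2}\operatorname{diam}A_k(\ell)\le K_1W(S)\quad\text{for all }\ell\in S.$$

*Here $A_k(\ell)$ is the cell of $\mathcal A_k$ that contains $\ell$.*

**Proposition 5** (Hypercontractivity [18]). *Let $s$ be a sign vector. Form $s'$ by independently keeping each coordinate with probability $p$ and resampling it otherwise. Then $\mathbf P[s\in E,\,s'\in E]\le\mathbf P[s\in E]^{2/(1+p)}$ for every set $E$.*

## 3. Our Algorithm

The algorithm keeps the pruning rule of FindTopWinner, but it reads the pruning threshold from the data.

### 3.1 Description

Round $m$ uses $n_m=2^m$ fresh seeds. Let $m_0=\lceil\log_2(1/\varepsilon)\rceil$. Put $j_m=m$ for $m\le m_0$ and $j_m=m-m_0$ otherwise, and let $x_m=\ln(16j_m^2/\delta)$.

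Let $S_m$ be the set of leaves alive at the start of round $m$. Let $\hat w$ and $\hat D$ be its width and diameter under the empirical distribution of that round. Thus $\hat w=\mathbf E_g\max_{\ell\in S_m}n_m^{-1/2}\sum_ig_iX^i_\ell$, which needs no further oracle calls. With $K$ the constant of Lemma 1 below, define

$$r_m(x)=9K\left(\frac{\hat w+\hat D\sqrt x}{\sqrt{n_m}}+\frac{x_m+\ln L}{n_m}\right).$$

**Algorithm 1** SharedSeedWinner

For $m=1,2,\dots$ do the following.

1. Play every leaf of $S_m$ on the same $n_m$ fresh seeds. Extend the averages $\hat\mu_\ell$ to the current tree by min-max.
2. If $r_m(x_1)\le\varepsilon$, repeat step 1 once with fresh seeds, and return the child of the root with the largest new estimate.
3. Delete the subtree of every node $u$ with $|\hat\mu_u-\hat\mu_{{\rm parent}(u)}|>r_m(x_m)$.
4. If the root has only one child left, return it.

The restart of $j_m$ and the extra batch in step 2 keep a factor $\ln\ln(1/\varepsilon)$ out of the number of seeds.

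### 3.2 Analysis

**Lemma 1.** *There is a constant $K$ with the following property. Play a fixed set $S$ on $n$ seeds. Let $e_\ell=\hat\mu_\ell-\mu_\ell$, $x\ge1$ and $y=x+\ln L$. Each of the following holds with probability at least $1-e^{-x}$.*

*(a) $\max_{\ell,k\in S}(e_\ell-e_k)\le K\left((w_Q(S)+D_Q(S)\sqrt x)/\sqrt n+y/n\right)$.*

*(b) On all pairs in $S$, the empirical disagreements $\hat\rho$ satisfy $\hat\rho\le2\rho_Q+12y/n$ and $\rho_Q\le2\hat\rho+12y/n$.*

*Proof.* (a) Let $k_0$ be the least integer with $2^{k_0}\ge x$, and let $k_1\ge k_0$ be the least with $2^{2^{k_1}}\ge L$. Take the partitions of Proposition 4, use singletons at level $k_1$, and choose a representative of each cell. Join a fixed leaf $\ell_0$ to each $\ell$ through the representatives of $A_{k_0}(\ell),\dots,A_{k_1}(\ell)$.

At most $2^{2^k}$ links end at level $k$. Apply Proposition 1 with $u=4\cdot2^k$ to the difference of the outcomes along each such link. The total failure probability is at most $\sum_{k\ge k_0}2e^{-3\cdot2^k}\le e^{-x}$. The first link has length at most $D_Q(S)$, and a later link ending at level $k$ has length at most $\operatorname{diam}A_{k-1}(\ell)$. Summing gives

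$$|e_\ell-e_{\ell_0}|\le\frac{4D_Q(S)\sqrt x+4K_1w_Q(S)}{\sqrt n}+\frac{32(x+\log_2L)}n.$$

(b) Apply Proposition 1 to each pair with $u=x+2\ln L\le 2y$. It gives $|\hat\rho-\rho_Q|\le\rho_Q/2+3u/n$. □

**Definition 4** (Event A). The event A occurs if (a) and (b) hold with $x=x_m$ in step 1 of every executed round $m$, and (a) holds with $x=x_1$ for the extra batch of step 2.

**Lemma 2.** *The event A has probability at least $1-\delta$. On A, the errors of all current nodes in step 1 of round $m$ lie in an interval of length $r_m(x_m)$. The errors of the extra batch lie in an interval of length $r_m(x_1)$. Moreover, for $1\le x\le x_m$,*

$$r_m(x)\le81K\left(\frac{w_Q+D_Q\sqrt x}{\sqrt{n_m}}+\frac{x_m+\ln L}{n_m}\right).\tag{1}$$

*Proof.* Every batch is fresh, so Lemma 1 applies conditionally on the past. Each value of $j_m$ occurs at most twice. Hence A fails with probability at most $4\sum_j\delta/(16j^2)+\delta/16<\delta$.

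Let $B$ be the bracket in (1) with $w_Q(S_m)$ and $D_Q(S_m)$ in place of $w_Q$ and $D_Q$. By (b) and Proposition 2, $B$ and the bracket defining $r_m(x)$ are within a factor 9 of each other. So $KB\le r_m(x)\le81KB$. The claims follow from (a) and Fact 1. □

**Lemma 3.** *On A, pruning never changes the score of a surviving node. Step 3 of round $m$ deletes every current node $u$ with $|\mu_u-\mu_{{\rm parent}(u)}|>2r_m(x_m)$.*

*Proof.* Suppose the scores are unchanged at the start of round $m$. By Lemma 2, the estimated and true differences between a node and its parent are within $r_m(x_m)$ of each other. This proves the second claim. It also shows that a winner survives whenever its parent does. The first claim follows by induction on the height and on $m$. □

For $0<\xi\le1$, put $\lambda_\xi=\ln(1/\delta)+\ln\ln(8L/\xi)$ and

$$N(\xi)=\frac{w_Q^2+D_Q^2\lambda_\xi}{\xi^2}+\frac{\ln L+\lambda_\xi}{\xi}.$$

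**Theorem 1.** *Under any coupling $Q$, SharedSeedWinner satisfies the following with probability at least $1-\delta$.*

1. *Its output is ε-optimal.*
2. *The number of seeds is $O\left((w_Q^2+D_Q^2\ln(1/\delta))/\varepsilon^2+\ln(L/\delta)/\varepsilon\right)$.*
3. *The number of oracle calls is $O\left(\sum_\ell N(\max\{\Delta_\ell,\Delta,\varepsilon\})\right)$.*

*Proof.* Assume A, and let $C$ be a large constant.

1. A child returned in step 4 is a winner by Lemma 3. A child $u$ returned in step 2 has $\hat\mu_u=\hat\mu_{\rm root}$. So $\mu_{\rm root}-\mu_u$ is a difference of two errors, and it is at most $r_m(x_1)\le\varepsilon$.

2. Let $j$ be the least integer with $2^j\ge C\left((w_Q^2+D_Q^2\ln(1/\delta))/\varepsilon+\ln(L/\delta)\right)$, and let $m=m_0+j$. Then $2^j/\varepsilon\le n_m\le2^{j+1}/\varepsilon$ and $x_m=\ln(16j^2/\delta)$. If round $m$ is reached, (1) gives $r_m(x_1)\le\varepsilon$. So at most $3n_m$ seeds are used.

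3. Fix $\ell$ and let $\xi=\max\{\Delta_\ell,\Delta,\varepsilon\}$. Let $m$ be the least integer with $n_m\ge CN(\xi)$. Since $N(\xi)\le2(\ln L+\lambda_\xi)/\xi^2$, we have $x_m\le\ln(16m^2/\delta)=O(\lambda_\xi\ln C)$. If round $m$ is reached, (1) gives $r_m(x_m)=O(\xi\sqrt{(\ln C)/C})<\xi/2$. If $\xi=\varepsilon$, the algorithm stops in step 2. Otherwise, by Lemma 3, it stops in this round or deletes $\ell$. So $O_\ell$ is called at most $3n_m$ times. □

For example, take a $b$-ary tree of depth $h$ in which leaves sharing their first $j$ moves disagree with probability at most $2^{-j}$. Chaining along the tree gives $w_Q\le\sum_{j\ge1}\sqrt{2^{2-j}j\ln b}=O(\sqrt{\ln b})$. Here $\ln L=h\ln b$, so the factor $h$ in the bounds of [1]–[3] leaves the leading term.

## 4. Lower Bound

We first find a set of leaves that has large width and within which only one player chooses. We then choose scores that confine the game to this set.

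### 4.1 Some Strategy Carries the Width

**Definition 5** ($F$-set). Let $F$ be a set of internal nodes. Fix one child at every internal node outside $F$, and allow all moves at the nodes of $F$. The leaves that can then be reached from the root form an *$F$-set*.

For a finitely supported random vector $V\in\mathbb R^d$ and an independent $Z\sim N(0,I_d)$, define

$$J(V)=\int_0^\infty I(V;V+rZ)\,dr,$$

where $I$ is mutual information. Let $\Gamma(U)$ be the supremum of $\mathbf E\langle U,g\rangle$ over joint distributions of $U$ and $g\sim N(0,I_d)$. Comparisons of the following kind are known [11]–[13]. We include a proof to fix the constants.

**Lemma 4.** *If $V$ takes values in $\{v_\ell:\ell\in S\}$, then $\Gamma(V)\le J(V)\le2W(S)$.*

*Proof.* Let ${\rm mmse}(t)=\mathbf E\|V-\mathbf E[V\mid tV+Z]\|^2$. The I-MMSE formula [19] states that $\frac d{dt}I(V;tV+Z)=t\,{\rm mmse}(t)$. Substituting $r=1/t$ and exchanging integrals gives $J(V)=\int_0^\infty{\rm mmse}(t)\,dt$. By [11, Proposition 2.3], the mean squared error of the maximum likelihood estimator over $S$ integrates over $t$ to exactly $2W(S)$. This proves the second inequality.

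For the first, let $i(r)=I(V;V+rZ)$, which is nonincreasing. We may assume $\mathbf EV=0$. The function $c(r)=\Gamma(V+rZ)$ is $d$-Lipschitz, and by Cauchy–Schwarz $c(r)\le\sqrt{d(\mathbf E\|V\|^2+r^2d)}=rd+o(1)$ as $r\to\infty$.

Fix $r>0$. Brenier's theorem [20] gives a convex $f$ such that $T=\nabla f(V+rZ)$ is standard Gaussian and $c(r)=\mathbf Ef(V+rZ)+\mathbf Ef^*(g)$, with both terms finite. For $0<r'<r$, Fenchel's inequality gives $c(r')\le\mathbf Ef(V+r'Z)+\mathbf Ef^*(g)$. By convexity and monotone convergence,

$$\liminf_{r'\uparrow r}\frac{c(r)-c(r')}{r-r'}\ge\mathbf E\langle T,Z\rangle=d-\tfrac12\mathbf E\|T-Z\|^2.$$

Given $V=v$, the map $Z\mapsto T$ is the gradient of a convex function. So it is an optimal transport from $N(0,I_d)$ to the conditional law $\nu_v$ of $T$. Talagrand's transport inequality [20] bounds its mean squared displacement by $2\,{\rm KL}(\nu_v\,\|\,N(0,I_d))$. Averaging over $v$ and using data processing, we get

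$$\tfrac12\mathbf E\|T-Z\|^2\le I(V;T)\le i(r).$$

Thus the continuous function $c(r)-rd+\int_0^ri$ has nonnegative lower left derivative everywhere, and so it is nondecreasing. Comparing $r=0$ with $r\to\infty$ gives $\Gamma(V)\le J(V)$. □

**Theorem 2.** *Attach arbitrary vectors $v_\ell$ to the leaves of a finite rooted tree, and partition the internal nodes into classes $F_1,\dots,F_k$. Then*

$$W(\mathcal L)\le2\sum_{i=1}^k\max\{W(S):S\text{ is an }F_i\text{-set}\}.$$

*Proof.* Let $\pi$ be the law of the leaf maximizing $\langle v_\ell,g\rangle$, with ties broken in a fixed order. For a node $u$, let $\pi(u)$ be the mass of the leaves below it. Independently at each internal node $u$, choose a child $u'$ with probability $\pi(u')/\pi(u)$, and choose arbitrarily if $\pi(u)=0$. The probabilities telescope, so the path from the root ends at a leaf with law $\pi$. Its vector $V$ therefore satisfies $W(\mathcal L)\le\Gamma(V)\le J(V)$.

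Let $\sigma_i$ collect the choices made in $F_i$, and let $\sigma_{-i}$ collect all the others. Put $Y=V+rZ$. The $\sigma_i$ are independent and together determine $V$. Hence

$$I(V;Y)=\sum_i I(\sigma_i;Y\mid\sigma_1,\dots,\sigma_{i-1})\le\sum_iI(\sigma_i;Y\mid\sigma_{-i})=\sum_iI(V;Y\mid\sigma_{-i}).$$

The inequality holds because conditioning on further $\sigma_j$ leaves the entropy of $\sigma_i$ unchanged and can only lower its entropy given $Y$.

Now integrate over $r$. The $i$-th term becomes the average of $J$ over the conditional laws of $V$ given $\sigma_{-i}$. Each of these laws is supported on an $F_i$-set, so Lemma 4 completes the proof. □

Taking the max nodes and the min nodes as the two classes gives the factor one quarter in the summary.

*Remark.* The proof also works for perfect graphs. By [15], every distribution on the vertices of such a graph is the law of the unique common vertex of an independent random clique and random stable set. So whatever vectors are attached to the vertices, some clique or stable set has at least a quarter of their Gaussian width.

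### 4.2 Three Lemmas

The first lemma passes from Gaussians to signs. It is a simple case of the comparisons under sup-norm control in [8], and we prove it by Lindeberg's replacement method.

**Lemma 5.** *If $v_\ell\in[-1,1]^d$ for all $\ell\in S$ and $s$ is a sign vector, then $W(S)\le2\,\mathbf E\max_{\ell\in S}\langle v_\ell,s\rangle+8\ln L$.*

*Proof.* The function $f(z)=8\ln\sum_{\ell\in S}e^{\langle v_\ell,z\rangle/8}$ exceeds $\max_\ell\langle v_\ell,z\rangle$ by an amount in $[0,8\ln L]$. Let $\phi$ be $f$ as a function of one coordinate. Then $8\phi''$ and $64\phi'''$ are the second and third central moments of a variable in $[-1,1]$. So $|\phi'''|\le\phi''/4$, and $\phi''(z)$ is within a factor $e^{|z|/4}$ of $\phi''(0)$. Taylor's formula gives

$$\mathbf E\phi(g_1)-\phi(0)\le\phi''(0)\,\mathbf E[g_1^2\cosh(g_1/4)]\le1.1\,\phi''(0),$$

$$\mathbf E\phi(2s_1)-\phi(0)\ge2e^{-1/2}\phi''(0)\ge1.2\,\phi''(0).$$

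Replacing the coordinates one at a time yields $\mathbf Ef(g)\le\mathbf Ef(2s)$. □

Next, fix a constant $p>0$ with $p\le1/(432K_1^2)$ and $p\le\mathbf P[|g_1|>6]$. Let $U$ contain each element of $\{1,\dots,d\}$ independently with probability $p$. For a sign vector $s$, the *partial view* $Y$ equals $s$ on $U$ and $0$ elsewhere. The next lemma hides the best leaf in a random set whose leaves would otherwise all be poor.

**Lemma 6.** *There is a constant $K_2$ with the following property. Let the vectors $v_\ell$, $\ell\in S$, have norms and mutual distances at most $R$. There are two distributions $\mathbf P_0,\mathbf P_1$ of a sign vector $s$ and a set $H\subseteq S$, each with $U$ independent of $(s,H)$, such that:*

1. *Under $\mathbf P_1$, $H$ contains a leaf that maximizes $\langle v_\ell,s\rangle$ over $S$.*
2. *The two laws of $(H,Y)$ have total variation distance at most $0.05$.*
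3. *Under $\mathbf P_0$, with probability at least $0.98$, every $\ell\in H$ has $\langle v_\ell,s\rangle\le W(S)/6+K_2R$.*

*Proof.* Let $t=t(s)$ be the first maximizer in a fixed order, and let $\pi$ be its law. Take the partitions of Proposition 4. Put $\gamma=(1-p)/(1+p)$ and $a_k=100\cdot2^k$. Set $\psi(S)=1$ at level 0. For a cell $A$ at level $k\ge1$ with parent cell $A^-$, set

$$\psi(A)=\min\{\psi(A^-),\,a_k\pi(A)^\gamma\}.$$

Under $\mathbf P_0$, we thin the cells independently of $s$ and $U$. The top cell survives. If $A^-$ survives, then $A$ survives with probability $\psi(A)/\psi(A^-)$, independently of all other choices. Let $H$ consist of the leaves whose final singleton cells survive. So $\mathbf P_0[\ell\in H]=\psi(\ell)$.

Let $\mathbf P_1$ have density $\mathbf 1[t\in H]/\psi(t)$ with respect to $\mathbf P_0$. This keeps $s$ uniform and $U$ independent of $(s,H)$, and it gives claim 1.

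For claim 2, the likelihood ratio of $(H,Y)$ is $\Lambda=\mathbf E_0[\mathbf 1[t\in H]/\psi(t)\mid H,Y]$. Let $s'$ be a conditionally independent copy of $s$ given $Y$, and let $t'=t(s')$. The pair $(s,s')$ is as in Proposition 5. Two leaves $\ell,\ell'$ both lie in $H$ with probability $\psi(\ell)\psi(\ell')/\psi(\ell\wedge\ell')$, where $\ell\wedge\ell'$ is their deepest common cell. Therefore

$$\mathbf E_0\Lambda^2=\mathbf E\frac1{\psi(t\wedge t')}\le1+\sum_{k\ge1}\sum_{\substack{A\in\mathcal A_k\\ \pi(A)>0}}\frac{\mathbf P[t,t'\in A]}{a_k\pi(A)^\gamma}\le1+\sum_{k\ge1}\frac1{a_k}\le1.01.$$

Here we used Proposition 5 and $2/(1+p)-\gamma=1$. The total variation distance is at most $\frac12\sqrt{0.01}$.

For claim 3, choose the vector $v_A$ of one leaf in each cell, and put $u_k=2p2^k+2\ln a_k$. The expected number of surviving cells at level $k$ is at most

$$a_k\sum_{A\in\mathcal A_k}\pi(A)^\gamma\le a_k|\mathcal A_k|^{1-\gamma}\le a_ke^{2p2^k}.$$

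By Proposition 1, outside an event of probability $\sum_k1/a_k\le0.01$, every surviving cell $A$ at every level $k\ge1$ satisfies

$$\langle v_A-v_{A^-},s\rangle\le\sqrt{2u_k}\,\operatorname{diam}A^-.$$

Also $\langle v_S,s\rangle\le10R$ with probability at least $0.99$. We have $u_k\le3p2^k$ for all but a constant number of levels. Summing along the cells of any $\ell\in H$ gives

$$\langle v_\ell,s\rangle\le\sqrt{12p}\,K_1W(S)+K_2R\le W(S)/6+K_2R.\qquad\square$$

The last lemma confines the game to a chosen set of leaves.

**Lemma 7.** *In the subtree of a node $c$, fix a child at every min node and at any chosen max nodes. Let $S$ be the set of leaves still reachable from $c$, and let $H\subseteq S$ and $M>0$. There are offsets $\alpha_\ell\in\{-M,0,M\}$, equal to $0$ on $H$, with the following property. For all $z_\ell\in[-M/4,M/4]$, the leaf scores $z_\ell+\alpha_\ell$ give $c$ the score $\max_{\ell\in H}z_\ell$, or a score at most $-3M/4$ if $H=\emptyset$. The symmetric statement holds with max and min exchanged and signs reversed.*

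*Proof.* Give offset $-M$ to $S\setminus H$. For a leaf outside $S$, take the first node where its path departs from a fixed move. Give the leaf $-M$ if that node is a max node, and $M$ otherwise.

At a reachable fixed max node, the other children then have scores at most $-3M/4$. At a reachable min node, they have scores at least $3M/4$. The claim follows for every reachable node by induction on the height. □

In particular, by fixing all moves we can *pin* $c$ to any leaf $\ell$ below it, so that $c$ has score $z_\ell$. We *discard* a child of the root by giving offset $-M$ to all its leaves.

### 4.3 The Lower Bound

**Theorem 3.** *If the absolute constant $\kappa$ is large enough, then for every game tree $\mathcal T$, every coupling $P$ and every $\varepsilon\le1/\kappa$,*

$$n^*(\mathcal T,P,\varepsilon,\delta)=\Omega\left(\frac{w_P^2+D_P^2\ln(1/\delta)}{\varepsilon^2}+\frac{\ln(L/\delta)}\varepsilon\right).$$

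*Proof.* Take an algorithm as in Definition 3 with seed bound $n$. By truncating it, we may assume that it never uses more than $n$ seeds. We allow it to see all outcomes on these seeds.

*Step 1: a reference pattern.* Consider the coupling that draws from $P$ with probability $1/8$, draws independent fair bits with probability $\kappa\varepsilon/4$, and otherwise outputs all zeros. Call its pattern, width and diameter $\rho$, $w$ and $D$. For distinct leaves,

$$\rho=(\rho_P+\kappa\varepsilon)/8.$$

So every $Q$ with $\rho_Q\le4\rho$ lies in $\mathcal C(P,\varepsilon)$, and $D^2=(D_P^2+\kappa\varepsilon)/8$. Proposition 2 gives $w^2\ge w_P^2/8$. Comparison with independent Gaussians gives $w^2=\Omega(\kappa\varepsilon\ln L)$, with a constant that does not depend on $\kappa$. It therefore suffices to prove

$$n=\Omega\left((w^2+D^2\ln(1/\delta))/\varepsilon^2\right).\tag{2}$$

*Step 2: a family of instances.* Let $d=\lfloor(w/(500\varepsilon))^2\rfloor$. Then $d=\Omega(\kappa\varepsilon^{-1}\ln L)$. For large $\kappa$, we have $pd\ge400$ and $\varepsilon d\ge\ln L$, and $d\rho\ge64\ln L$ on every pair of distinct leaves.

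Draw $d$ samples from the reference coupling, and record the outcomes at $\ell$ as a vector $h_\ell\in\{-1,1\}^d$. By Proposition 1 with $u=2\ln L$, we can fix the samples so that their disagreement frequencies satisfy $\rho/2\le\hat\rho\le2\rho$.

From now on, $W(\cdot)$ refers to the vectors $h_\ell$. Write $W=W(\mathcal L)$, and let $R$ be their diameter. Since $\|h_\ell-h_k\|^2=4d\hat\rho(\ell,k)$, Proposition 2 gives $\sqrt{2d}\,w\le W\le\sqrt{8d}\,w$. Hence

$$500\varepsilon d\le W\le2000\varepsilon d,\qquad R\le2WD/w.\tag{3}$$

Put $q=\kappa\varepsilon/4$ and $M=qd$. For $\theta\in[-1,1]^d$ and $\alpha\in[-M,M]^{\mathcal L}$, define the coupling $Q_{\theta,\alpha}$ as follows.

- With probability $1-q$, draw a uniform index $j\le d$ and a label $y\in\{-1,1\}$ with mean $\theta_j$. Set $X_\ell=(1+yh_\ell(j))/2$ for all $\ell$.
- With probability $q$, draw the $X_\ell$ independently with means $(1+(1-q)\alpha_\ell/M)/2$.

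Its disagreements are at most $\hat\rho+q\le4\rho$, so the algorithm must succeed on it. Its scores are

$$\mu_\ell=\frac12+\frac{1-q}{2d}\left(\langle h_\ell,\theta\rangle+\alpha_\ell\right).$$

We choose a reference leaf $\ell_0$ in each case below and put $v_\ell=h_\ell-h_{\ell_0}$. This does not change widths. We work with the rescaled scores $\langle v_\ell,\theta\rangle+\alpha_\ell$. Since $q\le1/4$, a child that is more than $3\varepsilon d$ below the best on this scale is not ε-optimal.

*Step 3: the confidence term.* The root has at least two children, and $\rho$ satisfies the triangle inequality. So there are leaves $\ell_0,\ell_1$ below different children with $\rho(\ell_0,\ell_1)\ge D^2/2$. Pin these two children to $\ell_0$ and $\ell_1$, and discard the others.

Let $\hat\rho_1=\hat\rho(\ell_0,\ell_1)$, $\beta=2\varepsilon/\hat\rho_1$ and $\theta^\pm=\pm\beta v_{\ell_1}/2$. For $\kappa\ge64$, we have $\beta\le1/2$ and $|\langle v_\ell,\theta^\pm\rangle|\le4\varepsilon d\le M/4$ for all $\ell$. So Lemma 7 applies. Since $\langle v_{\ell_1},\theta^\pm\rangle=\pm4\varepsilon d$, the two instances have no common ε-optimal child.

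Their Kullback–Leibler divergence per seed is at most

$$\hat\rho_1\,\beta\ln\frac{1+\beta}{1-\beta}\le4\hat\rho_1\beta^2\le\frac{64\varepsilon^2}{D^2}.$$

By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12\exp(-64n\varepsilon^2/D^2)$. Thus $n=\Omega(D^2\ln(1/\delta)/\varepsilon^2)$.

This proves (2) when $w/D$ is at most any given constant. By (3), we may therefore assume

$$(50+K_2)R\le W/144.\tag{4}$$

It remains to show $n>pd/2$. Suppose that $n\le pd/2$.

*Step 4: simulation from a partial view.* Let $\theta=s$ be a sign vector with partial view $Y$. By Chebyshev's inequality, $|U|\ge n$ with probability at least $0.99$. On that event, draw $n$ independent uniform indices and map their distinct values into $U$ by a uniformly random injection. Given its size, $U$ is a uniform subset. So the resulting indices are again independent and uniform, and $Y$ supplies their labels.

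We can therefore run the algorithm on $Q_{s,\alpha}$ knowing only $(\alpha,Y)$. This gives a randomized rule that, for each fixed $(s,\alpha)$, returns an ε-optimal child with probability at least $0.89$. The same holds for $\theta=-s$.

By Jensen's inequality, $\mathbf E\max_\ell\langle h_\ell,s\rangle\le\sqrt{\pi/2}\,W$, so $\mathbf E\max_\ell|\langle v_\ell,s\rangle|\le3W$. By (3), $M\ge\kappa W/8000$. For large $\kappa$, we thus have $M\ge W$, and Markov's inequality gives

$$\mathbf P\left[\max_\ell|\langle v_\ell,s\rangle|\le M/4\right]\ge0.99.\tag{5}$$

*Step 5: choosing the set.* Apply Theorem 2 with three classes: the root, the other max nodes, and the min nodes. For one class $F$, some $F$-set $S$ has $W(S)\ge W/6\ge24\ln L$. Lemma 5 and Proposition 3 give

$$\mathbf P\left[\max_{\ell\in S}\langle v_\ell,s\rangle\ge W(S)/3-20R\right]\ge0.99.\tag{6}$$

Note also that $W(S)/24\ge W/144>3\varepsilon d$ by (3). There are three cases.

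(i) *$F$ is the root.* Then $S$ has exactly one leaf below each child of the root. Pin each child to that leaf, and let $\ell_0$ be arbitrary.

Choose $\tau\ge6$ with $\mathbf P[|g_1|>\tau]=p$. The vector with coordinates ${\rm sign}(g_j)\mathbf 1[|g_j|>\tau]$ has the law of $Y$. The conditional mean of $g$ given this vector is the vector times a constant that is at least 6. By Jensen's inequality, $\mathbf E\max_{\ell\in S}\langle v_\ell,Y\rangle\le W(S)/6$.

Let $\hat\ell\in S$ be the leaf below the returned child. By Proposition 3, $\langle v_{\hat\ell},Y\rangle\le W(S)/6+20R$ with probability at least $0.99$. The unseen signs remain uniform given $Y$ and $\hat\ell$, so $\langle v_{\hat\ell},s-Y\rangle\le10R$ with probability at least $0.99$. By (4)–(6), with probability at least $0.96$ the returned child falls short of the best by at least $W(S)/6-50R>3\varepsilon d$. This contradicts Step 4.

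(ii) *$F$ consists of the other max nodes.* Then $S$ lies below a single child $c$ of the root. Take another child $c'$ and a leaf $\ell_0$ below it. Pin $c'$ to $\ell_0$, and then change the offset of $\ell_0$ to $W(S)/4$. Discard the remaining children. Draw $(s,H)$ as in Lemma 6, and use the offsets of Lemma 7 below $c$.

The offsets depend only on $H$, so the rule sees only $(H,Y)$. On the event in (5), $c'$ has score $W(S)/4$, and $c$ has score $\max_{\ell\in H}\langle v_\ell,s\rangle$, or at most $-3M/4$ if $H$ is empty.

Under $\mathbf P_1$, (4)–(6) show that $c$ leads all other children by at least $W(S)/24$ with probability at least $0.98$. So the rule returns $c$ with probability at least $0.87$.

Under $\mathbf P_0$, (4), (5) and claim 3 of Lemma 6 show that $c$ trails $c'$ by at least $W(S)/24$ with probability at least $0.97$. So the rule returns $c$ with probability at most $0.14$. These two bounds contradict claim 2 of Lemma 6.

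(iii) *$F$ consists of the min nodes.* Repeat (ii) with $\theta=-s$, the symmetric form of Lemma 7, and offset $-W(S)/4$ at $\ell_0$. Now $c$ has score $-\max_{\ell\in H}\langle v_\ell,s\rangle$, or at least $3M/4$ if $H$ is empty. The same contradiction follows with the roles of $\mathbf P_0$ and $\mathbf P_1$ exchanged.

Hence $n>pd/2=\Omega(w^2/\varepsilon^2)$. Together with Step 3, this proves (2). □

**Corollary 1.** *For every game tree $\mathcal T$, every coupling $P$, every $\varepsilon\le1/\kappa$ and every $\delta\le1/10$,*

$$n^*(\mathcal T,P,\varepsilon,\delta)=\Theta\left(\frac{w_P^2+D_P^2\ln(1/\delta)}{\varepsilon^2}+\frac{\ln(L/\delta)}\varepsilon\right).$$

*SharedSeedWinner attains this bound without knowing $P$.*

*Proof.* The lower bound is Theorem 3. For $Q\in\mathcal C(P,\varepsilon)$, we have $D_Q^2\le D_P^2+\kappa\varepsilon$, and Proposition 2 gives $w_Q\le w_P+\sqrt{\kappa\varepsilon\ln L}$. Substitute these bounds in Theorem 1. □

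## 5. Conclusion

We determined how many shared seeds the Monte Carlo tree search problem needs. Up to an absolute constant, the answer depends only on how often pairs of leaves disagree, and not on how the leaves are arranged in a tree.

Two questions remain. The first is the best constant in Theorem 2. A tree with one internal node shows that it is at least 1, and we know no example that needs more. The second is the optimal number of oracle calls under a coupling. There the shape of the tree should matter, since α-β pruning can leave many leaves unplayed on a given seed.
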